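# Tight Approximation Bounds for Inverse Generalized Maximum Flow Problems with Integer Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse generalized maximum flow problem asks for the cheapest change of capacities that makes a given flow maximum in a network with gains and losses. For divisible flows, Tayyebi and Deaconu solved it under max-type distances and proved it NP-hard under sum-type distances. We determine how far positive results can extend to integer flows. Let $k$ be the number of arcs whose gain factor is not one. For fixed $k$ and gain factors with bounded numerators and denominators, we give a polynomial-time algorithm that is exact under max-type distances and has ratio $2^k$ under sum-type distances. This ratio is best possible for every $k\ge1$: assuming the Unique Games Conjecture, ratio $2^k-\varepsilon$ is NP-hard, even if all $k$ arcs have gain $1-2^{-k-1}$. With $m$ arcs and unrestricted $k$, ratio $m^{1-\varepsilon}$ is $\Sigma_2^p$-hard, while ratio $m$ is attainable with an NP oracle. For divisible flows, one lossy arc already makes the sum-type problem strongly NP-hard, but ratio $\lceil\log_2(2k+1)\rceil$ is attainable for every fixed $k\ge 1$.

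**Keywords:** generalized maximum flow; integer flow; inverse optimization; hardness of approximation; Hamming distance

## 1. Introduction

In a generalized network, the flow that enters an arc $a$ is multiplied by a factor $\gamma(a)$ on its way to the other end [1]. We call $a$ a *gain arc* if $\gamma(a)\ne1$, and we denote the number of gain arcs by $k$. If $k=0$ and the capacities are integers, it makes no difference whether the commodity is divisible, because some maximum flow is integer. Gain arcs separate the two cases. A maximum divisible flow can be found in strongly polynomial time [2]. Finding a maximum integer flow is NP-hard [3], although Lenstra's method [4] does it in polynomial time when $k$ is fixed.

In an inverse flow problem, a flow is given, and the data must be altered as little as possible to make it optimal. Here the altered data are the capacities. The inverse maximum flow problem is polynomially solvable under the $l_1$ norm [5] and under Hamming distances [6], and these results cover divisible and integer flows alike. Güler and Hamacher [7] proved the minimum cost version NP-hard under $l_1$ by a reduction from feedback arc set.

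Tayyebi and Deaconu [8] introduced the inverse generalized maximum flow problem (IGMF) for divisible flows. They gave a polynomial feasibility test, a polynomial algorithm for max-type distances, and a proof of strong NP-hardness together with a heuristic for sum-type distances. They also proposed studying other versions of the problem. Their reduction uses an unbounded number of gain arcs, so it does not show how quickly the difficulty grows as gain arcs are added to an ordinary network.

We answer this question for the integer version, denoted IIGMF. Our main result concerns sum-type distances:

> Fix $k\ge1$ and $B\ge2^{k+1}$. On networks with at most $k$ gain arcs, whose gain factors have numerators and denominators at most $B$, IIGMF has a polynomial-time $2^k$-approximation. Assuming the Unique Games Conjecture, every smaller constant ratio is NP-hard.

Thus each gain arc exactly doubles the best ratio, starting from ratio $1$ for ordinary networks. A proof of the Unique Games Conjecture (UGC) [9] has been announced [10]; we keep it as an explicit hypothesis. The upper bound comes from the theorem of Doignon, Bell and Scarf [11–13] on systems of inequalities without integer solutions. For the lower bound, we construct a single-commodity network in which $k$ lossy arcs imitate $2^k$ commodities. We then apply the hardness of directed multicut, due to Chekuri and Madan [14] and to Lee [15]. We know of no earlier approximation bounds for IIGMF.

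Two further results complete the picture. First, for unrestricted $k$ we prove that ratio $m^{1-\varepsilon}$ is $\Sigma_2^p$-hard. Exact $\Sigma_2^p$-hardness is to be expected for problems of this kind [16], and the inapproximability proof adapts the method of Umans [17] and of Ta-Shma, Umans and Zuckerman [18]. Second, we show that the hardness theorems of [8] for divisible flows hold with a single gain arc. Under UGC, the best ratio in that case is $\sqrt2$, as a consequence of a theorem of Bérczi et al. [19].

We use the four distances of [8]. Given weights $w(a)\ge0$, changing a capacity from $u(a)$ to $\bar u(a)$ costs either $w(a)|u(a)-\bar u(a)|$ or, in the Hamming case, $w(a)$ for any nonzero change. The *sum-type* distances $l_1$ and $H_1$ add these costs over all arcs. The *max-type* distances $l_\infty$ and $H_\infty$ take their maximum.

Section 2 derives optimality conditions for integer flows, and Section 3 applies them to the inverse problem. Section 4 gives the algorithm and Section 5 the matching lower bound. Section 6 treats networks with many gain arcs, Section 7 treats divisible flows, and Section 8 concludes.

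## 2. The Integer Generalized Maximum Flow

Let $G=(N,A,s,t,u,\gamma)$ be a network with $m$ arcs, source $s$, sink $t$, nonnegative integer capacities $u$ and positive rational gain factors $\gamma$. Parallel arcs are allowed. A *flow* is a vector $x$ with $0\le x\le u$ whose excess

$$e_x(i)=\sum_{a\text{ enters }i}\gamma(a)x(a)-\sum_{a\text{ leaves }i}x(a)$$

vanishes at every node other than $s$ and $t$. Its value is $v(x)=e_x(t)$. Unlike [8], we do not include reverse arcs in $A$.

A flow is *integer* if $x(a)$ and $\gamma(a)x(a)$ are integers for all $a$. Let $a_1,\dots,a_k$ be the gain arcs, with $\gamma(a_j)=p_j/q_j$ in lowest terms and $p_j,q_j\le B$. An integer flow sends a multiple of $q_j$ units into $a_j$. The remaining arcs are called *ordinary*. The set $Z$ of *terminals* consists of $s$, $t$ and the ends of the gain arcs.

**Example 1.** *Take an ordinary arc $(s,i)$ and an arc $(i,t)$ of gain $1/2$, both of capacity $2$. Lowering either capacity to $1$ makes the zero flow a maximum integer flow, although an augmenting path remains. Hence the optimality criterion used in [8] does not apply to integer flows. Moreover, a modified arc need not become saturated.*

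Fix an integer flow $f$. Every arc $a=(i,j)$ has a *forward copy* $(i,j)$ of residual capacity $u(a)-f(a)$ and a *backward copy* $(j,i)$ of residual capacity $f(a)$. For $S\subseteq N$, let $g(S)$ be the total residual capacity of the copies of ordinary arcs that leave $S$.

An *improvement of type* $y\in\mathbb Z^k$ is an integer flow $x$ with $v(x)>v(f)$ and $x(a_j)=f(a_j)+q_jy_j$ for all $j$. These changes on the gain arcs give a set $T\subseteq Z$ the additional supply

$$b_y(T)=\sum_{j:\ \text{head of }a_j\text{ in }T}p_jy_j\;-\sum_{j:\ \text{tail of }a_j\text{ in }T}q_jy_j .$$

Call a set of nodes *relevant* if it contains $s$ or does not contain $t$. For relevant $T\subseteq Z$, define the affine function

$$D_T(y)=\begin{cases}b_y(T),& s\notin T,\ t\notin T,\\ -b_y(Z\setminus T),& s\in T,\ t\in T,\\ 1-b_y(Z\setminus T),& s\in T,\ t\notin T.\end{cases}$$

**Theorem 1.** *An improvement of type $y$ exists if and only if*

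$$f(a_j)+q_jy_j\ge0\qquad (j=1,\dots,k),\tag{1a}$$
$$q_jy_j\le u(a_j)-f(a_j)\qquad (j=1,\dots,k),\tag{1b}$$
$$D_{S\cap Z}(y)\le g(S)\qquad\text{for every relevant }S\subseteq N.\tag{1c}$$

**Proof.** Conditions (1a) and (1b) are the bounds on the gain arcs. It remains to find an integer flow on the copies of the ordinary arcs whose net outflow at each node $i$ lies in an interval $[\underline b(i),\overline b(i)]$. For $i\ne s,t$, the interval is the single point $b_y(\{i\}\cap Z)$. For $s$, it is the whole line. For $t$, it is $(-\infty,b_y(\{t\})-1]$, since the values of integer flows are integers.

Add a new node and join it to every $i$ by an arc with these bounds. By Hoffman's circulation theorem [20], the required integer flow exists if and only if

$$g(S)\ge\max\{\underline b(S),\,-\overline b(N\setminus S)\}\qquad\text{for all }S\subseteq N.$$

Omitting the terms equal to $-\infty$ gives (1c). □

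Only boundedly many types have to be considered. We use the Steinitz lemma, as Eisenbrand and Weismantel did for integer programs [21]. The lemma states that vectors in $\mathbb R^d$ with sum zero and maximum norm at most $B$ can be ordered so that all partial sums have maximum norm at most $dB$ [22]. Put $L=(4kB+1)^{2k}$.

**Lemma 1.** *If $f$ is not a maximum integer flow, then it has an improvement of a type $y$ with $|y_j|\le L$ for all $j$.*

**Proof.** Let $x$ be an improvement of type $y'$. On the ordinary arcs, $x-f$ is an integer residual flow that is conserved outside $Z$. Decompose it into unit paths between terminals and unit cycles, and discard the cycles. A *move* is either one of these paths or one of the $|y'_j|$ changes by $q_j$ units on an arc $a_j$. If any subset of the moves is applied to $f$, the flow on each arc $a$ stays between $f(a)$ and $x(a)$.

Each move changes the excesses on $Z\setminus\{s,t\}$ by an integer vector of dimension $d\le2k$ and maximum norm at most $B$. These vectors sum to zero. Partition the moves into minimal nonempty groups with sum zero. Each group turns $f$ into an integer flow. Since $v(x)>v(f)$, at least one group increases the value.

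Order this group by the Steinitz lemma. By minimality, its nonempty partial sums are distinct. They are integer points of $[-dB,dB]^d$, so the group has at most $(2dB+1)^d\le L$ moves. □

## 3. Inverse Integer Generalized Maximum Flow Problem

An instance of IIGMF consists of $G$, an integer flow $f$, the weights $w$, and integer bounds $0\le\delta(a)\le u(a)$ on the decreases. Raising a capacity never helps, so the problem is

$$\min\ dist(u,\bar u),\tag{2a}$$
$$f\text{ is a maximum integer flow in }(N,A,s,t,\bar u,\gamma),\tag{2b}$$
$$\max\{f(a),u(a)-\delta(a)\}\le\bar u(a)\le u(a),\quad \bar u(a)\in\mathbb Z\qquad(a\in A).\tag{2c}$$

A vector satisfying (2c) is *admissible*. An arc with $\delta(a)=0$ is *frozen*.

Let $Y$ be the set of $y\in\mathbb Z^k$ that satisfy (1a) and $-L\le y_j\le L$ for all $j$. Put $R=2kBL$. For each integer $0\le r\le R$, we define two kinds of *requirements*.

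- The requirement $(T,r)$, where $T\subseteq Z$ is relevant, is *met* by $\bar u$ if some set $S$ with $S\cap Z=T$ has $g(S)\le r$ under the capacities $\bar u$. It *excludes* the points $y$ with $D_T(y)>r$.
- The requirement $(j,r)$, where $1\le j\le k$, is *met* by $\bar u$ if $\bar u(a_j)-f(a_j)\le r$. It *excludes* the points $y$ with $q_jy_j>r$.

A family of requirements is *complete* if every point of $Y$ is excluded by one of its members. Completeness does not depend on $\bar u$.

**Theorem 2** (Doignon, Bell and Scarf [11–13])**.** *If a finite system of linear inequalities in $k$ variables has no integer solution, then some subsystem of at most $2^k$ inequalities has no integer solution.*

**Theorem 3.** *An admissible vector $\bar u$ satisfies (2b) if and only if it meets all members of a complete family of at most $2^k$ requirements.*

**Proof.** Suppose that $\bar u$ meets a complete family. By Theorem 1, no $y\in Y$ is the type of an improvement under $\bar u$. Lemma 1 then gives (2b).

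Conversely, suppose that (2b) holds. Under $\bar u$, each $y\in Y$ violates an inequality of (1b) or (1c). The left side of this inequality is at most $2kBL+1$, so its right side is an integer between $0$ and $R$. It therefore gives a requirement that $\bar u$ meets and that excludes $y$.

Consider the inequalities $D_T(y)\le r$ and $q_jy_j\le r$ of all these requirements, together with the inequalities defining $Y$. This system has no integer solution. By Theorem 2, at most $2^k$ of its inequalities already have none. The requirements among them form a complete family. □

## 4. An Algorithm for Networks with Few Gain Arcs

A single requirement can be met optimally.

**Lemma 2.** *Under each of the four distances, at most $(2m+1)^R$ cut computations suffice to find a cheapest admissible vector meeting a given requirement, or to show that none exists.*

**Proof.** For $(j,r)$, set the capacity of $a_j$ to $\min\{u(a_j),f(a_j)+r\}$, leave the other capacities unchanged, and check admissibility.

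For $(T,r)$, enumerate the nonnegative integer vectors $\rho$ that are indexed by the copies of ordinary arcs and have sum at most $r$. There are at most $(2m+1)^r$ of them. Given $\rho$, let the *price* of a copy $e$ be the least cost of bringing its residual capacity to at most $\rho(e)$:

- For the backward copy of $a$, the price is $0$ if $f(a)\le\rho(e)$, and infinite otherwise.
- For the forward copy of $a$, it is the cost of the new capacity $\min\{u(a),f(a)+\rho(e)\}$ if this capacity is admissible, and infinite otherwise.

Find a set $S$ with $S\cap Z=T$ that minimizes the sum of the prices of the copies leaving it. For max-type distances, minimize their maximum instead. If the result is finite, the corresponding changes give an admissible vector of that cost with $g(S)\le r$.

Conversely, suppose that an admissible $\bar u$ meets $(T,r)$ through a set $S$. Let $\rho$ equal the residual capacities under $\bar u$ on the copies leaving $S$, and zero elsewhere. For this $\rho$, the price of $S$ is at most $dist(u,\bar u)$. Hence the best vector found is optimal. □

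**Algorithm 1:** Approximating IIGMF

```
Input:  An instance of IIGMF with k gain arcs.
Output: A capacity vector, or a report that the instance is infeasible.

For each requirement do
    Compute a cheapest admissible vector that meets it (Lemma 2).
    Discard the requirement if there is no such vector.
End For
For each complete family of at most 2^k remaining requirements do
    Record the componentwise minimum of the vectors of its members.
End For
Return the cheapest recorded vector, or report infeasibility if there is none.
```

**Theorem 4** (the correctness)**.** *Algorithm 1 decides whether IIGMF is feasible. For a feasible instance, it returns an optimal solution under $l_\infty$ and $H_\infty$, and a solution within a factor $2^k$ of the optimum under $l_1$ and $H_1$.*

**Proof.** A componentwise minimum of admissible vectors is admissible, and it meets every requirement met by one of them. By Theorem 3, all recorded vectors are feasible.

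Let $u^*$ be an optimal solution. By Theorem 3, it meets a complete family of at most $2^k$ requirements. The vector computed for each member of this family costs at most $dist(u,u^*)$. On each arc, the cost of the componentwise minimum is the largest of the individual costs on that arc. The recorded vector therefore costs at most $dist(u,u^*)$ under a max-type distance, and at most $2^k\,dist(u,u^*)$ under a sum-type distance. □

**Theorem 5** (the complexity)**.** *For fixed $k$ and $B$, Algorithm 1 runs in polynomial time.*

**Proof.** The numbers $R$ and $|Y|$ are bounded in terms of $k$ and $B$. So is the number of requirements, which is at most $(2^{2k+2}+k)(R+1)$. The claim follows from Lemma 2. □

The exponent is large, and the algorithm is not meant for practical use. Its purpose is to locate the best possible ratio.

## 5. The Lower Bound under Sum-Type Distances

Algorithm 1 computes up to $2^k$ cuts separately and makes no attempt to let them share arcs. Since the network has only one commodity and at most $2k+2$ terminals, one might expect to do much better. We rule this out by a reduction from the following problem.

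**The directed multicut problem with $K$ pairs:**

*Instance:* a digraph $H$ with nonnegative arc weights and $K$ ordered pairs of distinct nodes.

*Task:* delete a set of arcs of minimum weight so that, in each pair, the first node cannot reach the second.

The problem is NP-hard for $K=2$ [23], and its approximability is known for every fixed $K$.

**Theorem 6** ([14,15])**.** *Assume UGC. For every fixed $K\ge2$ and $\varepsilon>0$, it is NP-hard to approximate directed multicut with $K$ pairs within a factor $K-\varepsilon$.*

**Theorem 7.** *Fix $k\ge1$, and consider networks with exactly $k$ gain arcs, each of gain $1-2^{-k-1}$. On these networks, IIGMF under $l_1$ or $H_1$ is NP-hard. Assuming UGC, it is NP-hard to approximate within a factor $2^k-\varepsilon$ for every $\varepsilon>0$.*

**Proof.** Take a multicut instance $H$ with $2^k$ pairs $(s_z,t_z)$, indexed by $z\in\{0,1\}^k$. Put $M=2^k$. The network consists of new nodes $s$ and $t$ and the following three parts.

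- **The digraph $H$.** Its arcs keep their weights and have $u=\delta=\gamma=1$. All other arcs of the network are frozen.
- **The switches.** For $j=1,\dots,k$, there are two nodes $c_j^0,c_j^1$ and the five arcs listed in Table 1. The arc $a_j=(c_j^0,c_j^1)$ has gain $(2M-1)/(2M)$. The arcs $a_1,\dots,a_k$ are the only gain arcs.
- **The decoder.** For each $z\in\{0,1\}^k$, there are two nodes $\sigma_z,\tau_z$. The arcs $(\sigma_z,t)$ and $(s,\tau_z)$ have capacity $k-1$. The following arcs have capacity $1$:
$$(\sigma_z,s_z),\qquad(t_z,\tau_z),\qquad(c_j^{z_j},\sigma_z),\qquad(\tau_z,c_j^{1-z_j})\qquad(j=1,\dots,k).$$

Attaching a separate node to each of exponentially many terminal sets is an idea also used in lower bounds for mimicking networks [24].

**Table 1.** The arcs of switch $j$. The last two columns are used in Claim 1.

| Arc | Capacity | Flow if $y_j=0$ | Flow if $y_j=1$ |
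|---|---|---|---|
| $(s,c_j^0)$ | $2M$ | $M+\mu_j$ | $2M$ |
| $(c_j^0,t)$ | $M$ | $M$ | $\mu_j$ |
| $(c_j^0,c_j^1)$ | $2M$ | $0$ | $2M$ |
| $(s,c_j^1)$ | $M$ | $M$ | $\mu_j+1$ |
| $(c_j^1,t)$ | $2M$ | $M+\mu_j$ | $2M$ |

An integer flow sends either $0$ or $2M$ units into $a_j$. It therefore has a *state* $y\in\{0,1\}^k$, defined by $x(a_j)=2My_j$. In state $y$, the node $c_j^{y_j}$ will act as a source for the decoder and $c_j^{1-y_j}$ as a sink. Among the nodes $\sigma_z$, only $\sigma_y$ is attached to all $k$ of these sources, so only it has a spare unit to send into $H$. Similarly, only $\tau_y$ has room for an additional unit.

An admissible vector is obtained by closing a set $X$ of arcs of $H$. Under both distances, its cost is the weight of $X$. Fix $X$ and a state $y$, and let $d(z)$ be the number of indices $j$ with $z_j=y_j$. Since $\sum_z d(z)=k2^{k-1}$ and $d(z)=k$ only for $z=y$, we have

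$$\sum_z\min\{d(z),k-1\}=k2^{k-1}-1.\tag{3}$$

Put $v_0=2kM+2(k2^{k-1}-1)$. This number does not depend on $y$.

**Claim 1.** *There is an integer flow of state $y$ and value $v_0$ that uses no arc of $H$. If $s_y$ reaches $t_y$ in $H-X$, then there is an integer flow of state $y$ and value $v_0+1$.*

**Proof of Claim 1.** For each $z$, choose a set $J_z$ of $\min\{d(z),k-1\}$ indices at which $z$ and $y$ agree. For each $j\in J_z$, send one unit along each of the paths

$$c_j^{y_j}\to\sigma_z\to t\qquad\text{and}\qquad s\to\tau_z\to c_j^{1-y_j}.$$

For the second assertion, let $j$ be the unique index outside $J_y$. Send one more unit from $c_j^{y_j}$ through $\sigma_y$, a path from $s_y$ to $t_y$ in $H-X$, and $\tau_y$ to $c_j^{1-y_j}$.

In both cases, the node $c_j^{y_j}$ sends out the same number $\mu_j$ of units as $c_j^{1-y_j}$ receives, and $\mu_j\le2^{k-1}\le M-1$. Complete the flow as in Table 1. All capacities are respected. Flow is conserved at both nodes of each switch, since $a_j$ delivers $2M-1$ units when $y_j=1$.

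Switch $j$ delivers $2M+\mu_j$ units to $t$, and $\sigma_z$ delivers $|J_z|$ units. Without the additional unit, $\sum_j\mu_j=\sum_z|J_z|$, so the value is $v_0$ by (3). The additional unit raises the value by one. □

**Claim 2.** *If $s_y$ does not reach $t_y$ in $H-X$, then every integer flow of state $y$ has value at most $v_0$.*

**Proof of Claim 2.** Let $U$ consist of $t$, the node $\tau_y$, the nodes $c_j^{1-y_j}$, the nodes $\sigma_z$ with $z\ne y$, and the nodes of $H$ that $s_y$ does not reach in $H-X$. The source is outside $U$, and no gain arc has both ends in $U$. Hence the value equals the amount that arrives in $U$ minus the amount that leaves it. We bound the contribution of each part.

- A switch with $y_j=0$ contributes at most $2M$, through $(c_j^0,t)$ and $(s,c_j^1)$. Its gain arc is empty.
- A switch with $y_j=1$ brings at most $4M$ units into $U$, through $(s,c_j^0)$ and $(c_j^1,t)$. Its gain arc takes exactly $2M$ units out. It too contributes at most $2M$.
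- For $z\ne y$, the decoder arcs of $z$ that enter $U$ are $(c_j^{z_j},\sigma_z)$ and $(\tau_z,c_j^{1-z_j})$ for the indices $j$ with $z_j=y_j$. Their total capacity is $2d(z)$.
- For $z=y$, only $(\sigma_y,t)$ and $(s,\tau_y)$ enter $U$, because $s_y\notin U$ and $t_y\in U$. Their total capacity is $2(k-1)$.
- Every arc of $H$ that enters $U$ belongs to $X$ and carries nothing.

By (3), these bounds add up to $v_0$. □

Let $f$ be the flow of value $v_0$ given by Claim 1 for $y=0$. It is a flow for every choice of $X$. By the two claims, $f$ is a maximum integer flow if and only if $X$ separates all $2^k$ pairs. The feasible solutions of this IIGMF instance are therefore exactly the multicuts of $H$, with the same costs. The theorem follows from [23] and Theorem 6. □

Theorems 4, 5 and 7 together prove the main result. The gain factor in Theorem 7 depends on $k$, but the ratio grows faster than every polynomial in $k$ even with fixed gain factors.

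**Corollary 1.** *Assume UGC, and fix $h\ge1$ and $\varepsilon>0$. On networks with $2h(h+1)$ gain arcs, each of gain $1/2$ or $2$, it is NP-hard to approximate IIGMF under $l_1$ or $H_1$ within a factor $2^h-\varepsilon$.*

**Proof.** Use the construction with $h$ switches. Replace each $a_j$ by a frozen path of $h+1$ arcs of gain $1/2$ followed by $h+1$ arcs of gain $2$, all of capacity $2M=2^{h+1}$. In an integer flow, this path behaves as a single arc that carries $0$ or $2M$ units without loss. The proof is unchanged, except that the entry $\mu_j+1$ in Table 1 becomes $\mu_j$. □

**Remark 1.** *The bound $B$ in Theorem 5 is unlikely to be removable. The minimum $p$-union problem asks for $p$ out of $n$ given sets with the smallest union, and it is conjectured to have no subpolynomial approximation [25]. It is a special case of IIGMF under $H_1$ with at most one gain arc, as follows.*

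*Join $s$ to each element by an arc with $u=\delta=n$ and weight $1$. Join each element to the sets containing it, and each set to a node $c$, by frozen arcs of capacity $1$. Add a frozen arc $(c,t)$ of capacity $Q=n-p+1$ and gain $1/Q$. Under $H_1$, a modified arc may as well be closed. The zero flow is then a maximum integer flow exactly when at least $p$ sets have all their elements closed.*

## 6. Networks with Many Gain Arcs

When $k$ is unrestricted, the forward problem is itself NP-hard. It is then natural to give the inverse algorithm an NP oracle, for example an exact integer programming solver.

With this oracle, the bisection idea of [8] solves the max-type problem. Scale the weights to integers. For an integer $\theta$, lower each capacity as far as (2c) allows at cost at most $\theta$ on that arc, and ask the oracle whether $f$ can be improved. Bisection finds the least $\theta$ for which it cannot. Every feasible solution costs at least $\theta$ on some arc, so the resulting vector is also an $m$-approximation under the corresponding sum-type distance.

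We show that this ratio is nearly optimal. As in [17,18], candidate witnesses are encoded by sets so that no small set contains the codes of many candidates. We use the following explicit construction.

**Theorem 8** (Guruswami, Umans and Vadhan [26])**.** *Fix $\eta>0$. For all integers $2\le K\le W$, there are*

$$\Delta=O\big((\log W\log K)^{1+1/\eta}\big),\qquad P\le\Delta^2K^{1+\eta},$$

*and sets $\Gamma(1),\dots,\Gamma(W)\subseteq[P]=\{1,\dots,P\}$ of size at most $\Delta$, such that the union of any $K$ of them has at least $\Delta K/2$ elements. Each set is computable from its index in time polynomial in $\log W$.*

**Theorem 9.** *For every fixed $0<\varepsilon<1$, approximating IIGMF under $l_1$ or $H_1$ within a factor $m^{1-\varepsilon}$ is $\Sigma_2^p$-hard. This holds for feasible instances on acyclic networks with $f=0$, unit weights, capacities in $\{1,2\}$ and gains in $\{1,1/2\}$. Consequently, no polynomial-time algorithm with an NP oracle attains this ratio unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

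**Proof.** Let $\varphi(\alpha,\beta)$ be a Boolean circuit with at most $h$ gates and inputs $\alpha,\beta\in\{0,1\}^h$. It is $\Sigma_2^p$-complete to decide whether some $\alpha$ satisfies $\varphi(\alpha,\beta)=0$ for all $\beta$. Call such an $\alpha$ *good*.

Put $\eta=\varepsilon/3$ and $K=h^c$, where the integer constant $c$ is chosen at the end. We may assume that $h$ is large, so that $K<2^h$. Apply Theorem 8 with the binary strings of length at most $h$ as indices. Below, the exponents in $h^{O(1)}$ depend on $\eta$ but not on $c$.

A *refutation* for a set $E\subseteq[P]$ is a list of at most $K$ strings of length at most $h$ that contains exactly one prefix of every $\alpha\in\{0,1\}^h$. Each listed string $\omega$ must be accompanied by one of the following:

- an element of $\Gamma(\omega)\cap E$; or
- if $\omega$ has length $h$, a string $\beta$ with $\varphi(\omega,\beta)=1$.

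Call $X\subseteq[P]$ *blocking* if $[P]\setminus X$ has no refutation. The set $[P]$ is blocking, since a refutation for the empty set would have to list $2^h>K$ strings.

**Claim 3.** *If a good string exists, then some blocking set has at most $(h+1)\Delta$ elements. Otherwise, every blocking set has at least $K/2$ elements.*

**Proof of Claim 3.** If $\alpha$ is good, let $X$ be the union of the sets $\Gamma(\omega)$ over the $h+1$ prefixes $\omega$ of $\alpha$. No prefix of $\alpha$ can appear in a refutation for $[P]\setminus X$. Hence $X$ is blocking.

Now suppose that no string is good and that $|X|<K/2$. Call $\omega$ *covered* if $\Gamma(\omega)\subseteq X$. By Theorem 8, fewer than $K$ strings are covered. Start with the list containing only the empty string. As long as the list contains a covered string $\omega$ of length less than $h$, replace it by $\omega0$ and $\omega1$. The final list has at most $K$ strings. Each of them is uncovered or has length $h$, so the list extends to a refutation for $[P]\setminus X$. □

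We next express the existence of a refutation by a formula. Suppose that $E$ is given by its characteristic vector and that the list is in lexicographic order. The prefix condition says that the dyadic intervals of the listed strings tile $[0,1)$, which can be checked in one pass. Membership in $E$ can be checked for all accompanying elements at once, by sorting them and scanning the vector. A multitape Turing machine thus verifies a refutation in time $(K+P)h^{O(1)}$. A computation of length $T$ can be converted in polynomial time into a circuit of size $O(T\log T)$ [27].

We therefore obtain a CNF formula $\psi$ of size $(K+P)h^{O(1)}$, with distinguished variables $e_1,\dots,e_P$, that has the following properties.

1. If $(e_1,\dots,e_P)$ is fixed to the characteristic vector of $E$, then $\psi$ is satisfiable if and only if $E$ has a refutation.
2. Each $e_i$ occurs exactly once, and it occurs unnegated.
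3. Every variable occurs at most three times, and the number of clauses is a power of two greater than one.

For the second property, feed the circuit with new variables $e_i'$ and add the clauses $e_i\vee\neg e_i'$. This preserves the first property, because a refutation for a set is also one for every superset. For the third property, replace the occurrences of each other variable by separate variables joined in a cycle of implications. Then add unit clauses on fresh variables.

The network is built from $\psi$ as follows.

- There is a *token* node for every pair of opposite occurrences of a variable, and it belongs to both occurrences. Each occurrence has at most two such tokens. We add private tokens until it has exactly two.
- Ordinary arcs of capacity $1$ lead from $s$ to each token, and from each token to the occurrences to which it belongs.
- An arc of capacity $2$ and gain $1/2$ leads from each occurrence to its clause.
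- The clauses are the leaves of a complete binary tree directed towards its root, and the root has an arc to $t$. The arc leaving a clause is ordinary and has capacity $1$. The arc leaving any other tree node has capacity $2$ and gain $1/2$.
- For each $i\in[P]$, choose one of the two private tokens of the occurrence of $e_i$. Its arc from $s$ is called *arc $i$* and has $\delta=1$. All other arcs are frozen.

Let $f=0$, let all weights be $1$, and close the arcs indexed by a set $X\subseteq[P]$.

In an integer flow of positive value, the root receives one unit from each child. The same then holds at every inner node of the tree. Hence every clause receives one unit from an occurrence that holds both of its tokens. No two of these occurrences are opposite, and none is an occurrence of $e_i$ with $i\in X$. Thus $\psi$ is satisfiable with $E=[P]\setminus X$. Conversely, choosing one true occurrence in each clause of such a satisfying assignment gives an integer flow of value $1$.

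It follows that the feasible solutions of IIGMF are exactly the blocking sets $X$, and that $X$ costs $|X|$.

Finally, there is a constant $C$, depending only on $\eta$, such that $m\le K^{1+\eta}h^C$ and $2(h+1)\Delta\le h^C$ for large $h$. Choose $c\ge C/\eta$. Then $m\le K^{1+2\eta}$, and the ratio between the two bounds in Claim 3 is at least $K^{1-\eta}$. This exceeds $m^{1-\varepsilon}$, because $(1+2\eta)(1-3\eta)<1-\eta$. □

**Remark 2.** *Build the same network from any formula with the third property and no distinguished variables. Then $f=0$ is a maximum integer flow if and only if the formula is unsatisfiable, so testing feasibility of IIGMF is coNP-hard. If the arc into $t$ is made modifiable, it is also coNP-hard to decide whether the optimum is zero, under any of the four distances. Hence the feasibility test and the max-type algorithm of [8] have no polynomial-time counterparts for integer flows and unrestricted $k$, unless $\mathrm P=\mathrm{NP}$.*

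## 7. Comparison with Divisible Flows

We now return to IGMF as defined in [8], where flows and modified capacities need not be integers. We relate it to a known cut problem.

**The linear $q$-cut problem:**

*Instance:* a digraph with arc weights in which some nodes have labels from $\{0,\dots,q-1\}$.

*Task:* extend the labels to a labelling $\lambda$ of all nodes that minimizes the weight of the arcs $(i,j)$ with $\lambda(i)<\lambda(j)$.

Equivalently, one deletes arcs so that no initially labelled node reaches one with a larger label. For $q=3$, the problem is NP-hard with unit weights [28]. It then has a $\sqrt2$-approximation, which is best possible under UGC [19]. That result is stated for node weights, which are interchangeable with arc weights in digraphs.

For general $q$, a logarithmic ratio is known [29]. Indeed, one can separate the lower half of the labels from the upper half by a minimum cut and recurse on both sides. Each level of the recursion costs at most the optimum, which gives ratio $\lceil\log_2q\rceil$.

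**Theorem 10.** *Consider IGMF with divisible flows under $l_1$ or $H_1$.*

1. *For every fixed $k\ge1$, it has a polynomial-time $\lceil\log_2(2k+1)\rceil$-approximation. For $k=1$, it has a $\sqrt2$-approximation.*
2. *It is strongly NP-hard with a single gain arc, of gain $1/2$. Assuming UGC, it is NP-hard to approximate this case within $\sqrt2-\varepsilon$ for every $\varepsilon>0$.*

**Proof.** Give the forward copy of an arc $a$ the gain $\gamma(a)$ and its backward copy the gain $1/\gamma(a)$. By linear programming duality ([8], Theorem 2, with the signs reversed), $f$ is maximum if and only if there are potentials with $\pi(s)=0<\pi(t)$ and

$$\pi(i)\ge\gamma(e)\pi(j)\quad\text{for every copy }e=(i,j)\text{ of positive residual capacity}.\tag{4}$$

Replacing negative potentials by zero preserves (4), so we may assume that $\pi\ge0$. IGMF thus asks for a cheapest set of copies whose deletion allows such potentials. A forward copy is deleted by setting $\bar u(a)=f(a)$. Backward copies of positive residual capacity have infinite cost, as do forward copies whose deletion is forbidden by $\delta$.

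For the first part, enumerate the sets of deleted copies of gain arcs, together with the labellings $\lambda:Z\to\{0,\dots,2k\}$ with $\lambda(s)=0<\lambda(t)$. Keep a choice if there are numbers $0=\theta_0<\theta_1\le\dots\le\theta_{2k}$ such that $\pi(i)=\theta_{\lambda(i)}$ satisfies (4) on the remaining copies of gain arcs. This is a linear feasibility test.

For each kept choice, approximate the linear $(2k+1)$-cut problem on the copies of the ordinary arcs. Any extension of $\lambda$ gives a feasible solution of IGMF, certified by the potentials $\theta_{\lambda(i)}$. Return the cheapest solution found.

To bound its cost, take the potentials $\pi$ of an optimal solution. Choose positive numbers $\theta_1\le\dots\le\theta_{2k}$ that include all positive potentials at the ends of gain arcs. Label each node $i$ by the least $r\ge0$ with $\pi(i)\le\theta_r$, or by $2k$ if there is none. The restriction of this labelling to $Z$, with the copies of gain arcs that the optimal solution deletes, is a kept choice. The labels are monotone in $\pi$, so they increase along no ordinary copy that remains in the optimal solution. Hence the ratios for linear cut carry over.

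For the second part, take a linear $3$-cut instance whose nodes $s,c,t$ have labels $0,1,2$. Give its arcs $u=\delta=\gamma=1$ and flow $0$. Add a frozen ordinary arc $(s,c)$ with capacity $1$ and flow $1$. Also add a frozen arc $(c,t)$ with gain $1/2$, capacity $2$ and flow $1$.

The two copies of the last arc force $\pi(c)=\pi(t)/2$, so that $\pi(s)<\pi(c)<\pi(t)$. By (4), the arcs closed in a feasible solution form a linear cut. Conversely, the labelling of a linear cut satisfies (4) with $\pi=\lambda$. The costs agree, and the claim follows from [28] and [19]. □

A single gain arc is the fewest possible in the second part, since the case $k=0$ is polynomially solvable [5,6].

## 8. Conclusions

For integer flows with a fixed number $k$ of gain arcs and a fixed bound $B\ge2^{k+1}$ on their numerators and denominators, the best polynomial-time ratio under sum-type distances is exactly $2^k$, assuming UGC and $\mathrm P\ne\mathrm{NP}$. For divisible flows, it is at most logarithmic in $k$. Under the same assumptions, the two models already differ with one gain arc, where the thresholds are $2$ and $\sqrt2$. With arbitrarily many gain arcs and integer flows, even an NP oracle cannot improve the ratio $m$ of the max-type solution to $m^{1-\varepsilon}$, unless the polynomial hierarchy collapses.

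The case of small gain factors remains open. If all gain arcs have gain $1/2$ or $2$, our results place the best ratio for IIGMF between $2^{\Omega(\sqrt k)}$, under UGC, and $2^k$.
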